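# The Minimax Regret of Learning with Exposure Constraints for Short and Long Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation systems depend on content providers, who leave when they get too little exposure. Ben-Porat and Torkan modeled this as a contextual bandit with $n$ user types and $k$ arms, where an arm departs unless it meets a threshold of pulls in every phase of $\tau$ rounds. They obtained regret $\tilde\Theta(T^{2/3})$ for constant parameters and short phases, and left long phases open. We determine the minimax regret in both regimes, up to factors that are polylogarithmic in $nk$ and independent of $T$. Let $\gamma$ be the share of rounds that every arm can receive while all thresholds are met. The minimax regret is of order $(nk+\min\{n,k\}/\gamma)^{1/3}T^{2/3}$ if $\tau\le(\gamma T)^{2/3}$, and of order $(nk)^{1/3}T^{2/3}$ if $T^{2/3}/\gamma\le\tau\le T/2$. In particular, two phases already force regret $\Omega(T^{2/3})$. The upper bounds hold for every arrival distribution. The lower bounds hold once $T$ exceeds a polynomial in $nk$ and $\tau$ exceeds a polynomial in $\log(nk)$.

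## 1 Introduction

A recommendation system (RS) affects its own supply of content. A blogger whose posts are rarely shown stops writing, and the users who liked those posts lose them for good. An RS may therefore subsidize a provider by showing its content to users who would prefer something else. If user preferences are unknown, the RS must learn which providers deserve the subsidy, and it pays for all of them while it learns.

Ben-Porat and Torkan [1] formalized this problem. Their main result is a regret bound of
$$\tilde O\big((\sqrt\gamma\,n^2+1/\gamma)\,T^{2/3}+k\tau\big),$$
together with a lower bound of $\Omega(T^{2/3})$ for $\tau=O(T^{2/3})$. Their appendix retunes the coefficient to $\gamma^{1/6}n^2+\gamma^{-1/3}$. Both upper bounds hide factors of $\log T$ and treat the smallest arrival probability as a constant.

Two questions remain. The first is how the regret grows with the numbers of user types and providers, and with the scarcity of spare exposure. The second concerns long phases, for which [1] gives an upper bound of $\tilde O(T^{2/3})$ and a lower bound of $\Omega(T/\sqrt\tau)$, and suggests that better algorithms should close the gap.

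### 1.1 Our Contribution

We answer both questions. Theorem 1 is the formal statement, and Table 1 summarizes it.

**Table 1.** Minimax regret. The last column is tight up to $\operatorname{polylog}(nk)$.

| Phase length | [1], for constant $n,k,\gamma$ | This paper |
|---|---|---|
| $\tau\le(\gamma T)^{2/3}$ | $\tilde\Theta(T^{2/3})$ | $(nk+\min\{n,k\}/\gamma)^{1/3}\,T^{2/3}$ |
| $T^{2/3}/\gamma\le\tau\le T/2$ | $\Omega(T/\sqrt\tau)$ and $\tilde O(T^{2/3})$ | $(nk)^{1/3}\,T^{2/3}$ |

First, we give an algorithm whose regret has no factor of $\log T$, no additive $k\tau$, and no dependence on the arrival distribution. Planning turns out to need only a single function of $k$ prices. When $n\gg k$ and spare exposure is scarce, this function can be learned much faster than the utility matrix.

Second, we prove matching lower bounds. They show that the gap for long phases closes at its upper end. For constant parameters, the minimax regret is $\Theta(T^{2/3})$ for every phase length from a constant up to $T/2$.

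Third, the two rates show when scarce exposure matters. It costs the term $\min\{n,k\}/\gamma$ for short phases, and this term disappears for long ones. If $\gamma\ge1/\max\{n,k\}$, the rates coincide and our bounds are also tight between the two regimes. This includes the case where every threshold is at most $\tau/k$.

### 1.2 Related Work

The closest work is [1], and we know of no later improvement for its model. We take from it the explore-then-plan structure, the dynamic program over pull counts, and the use of competing providers in a lower bound. We also use its device of repairing a policy so that no arm departs. Provider viability under complete information was studied by Mladenov et al. [2]. In [3, 4], minimum pulls or revenues are required for all arms, so there is no choice of which arms to keep. Irrevocable choices appear in other bandit models as well [5, 6].

Our estimator uses multilevel Monte Carlo [7], which Giles and Goda [8] applied to expected maxima of conditional means. Pla et al. [9] use it to estimate a Bellman operator, uniformly over value vectors, in MDPs with exogenous contexts. The additional difficulty here is that contexts cannot be chosen and the thresholds ration the pulls. Our exploitation stage uses upper confidence bounds [10].

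Our lower bounds combine a new reduction with three known tools:

- Moment matching for nonsmooth functionals [11], together with its Boolean analogue, bounded indistinguishability [12]. See [13] for related lower bounds on estimating optimal policy values.
- The hardness of testing linear codes with large distance and dual distance [14].
- Simulation of noisy queries by exact ones, in the spirit of [15].

## 2 Model

There are arms $K=[k]$ and user types $U=[n]$. In each round $t\le T$, a type $u_t$ is drawn independently from a distribution $P$. The system observes it, pulls a viable arm $a_t$, and observes a utility in $[0,1]$. The utility is drawn independently from a distribution that depends on $(u_t,a_t)$ and has mean $\mu_{u_t,a_t}$.

### 2.1 Exposure Constraints

The rounds form $T/\tau$ phases of length $\tau$, where $\tau$ divides $T$. Arm $a$ has an integer threshold $\delta_a\ge0$. All arms are viable initially. An arm that gets fewer than $\delta_a$ pulls in a phase departs permanently when that phase ends.

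The following informal example shows why long phases do not make learning easy.

**Example 1.** There are two phases, two established providers that each need almost half of the rounds, and a newcomer with threshold zero. About 49% of the users like both established providers and nothing else. Each established provider also has a group of 1% of the users, who like it and the newcomer. The remaining users like only the newcomer.

To keep an established provider without a subsidy, the system must give it nearly all the users who like it, starting from the first round. Suppose the newcomer is better by $\epsilon$ for one of the two groups. The system should then keep the provider of the other group. Finding out which takes about $\epsilon^{-2}$ rounds, and switching at that point costs about $\epsilon^{-2}$. Keeping the wrong provider costs about $\epsilon T$. These costs balance at $T^{2/3}$.

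### 2.2 Parametric Assumptions

As in [1], we assume that
$$\sum_{a\in K}\max\{\delta_a,\gamma\tau\}\le\tau \tag{1}$$
for some $\gamma\in(0,1/k]$. We take $\gamma\tau$ to be a positive integer; if $\gamma\tau\ge1$, rounding it down changes $\gamma$ by a factor of at most two. Inequality (1) implies that some arm always remains viable.

We do not treat $n,k,\gamma$ as constants, and we assume nothing about $P$. We write
$$m=\min\{n,k\},\qquad D=nk+\frac m\gamma,\qquad \Lambda=\ln(2nk).$$
In our bounds, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only.

### 2.3 Regret

A learning algorithm knows $U,K,\delta,\gamma,\tau,T$, but neither $P$ nor $\mu$. Let $\mathrm{OPT}$ be the largest expected total utility of an online policy that also knows $P$ and $\mu$. The regret of an algorithm is $\mathrm{OPT}$ minus its expected total utility. Let $R^\star$ be the minimax regret over instances that satisfy (1) and have at most $n$ types and at most $k$ arms.

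**Theorem 1.** *There is an absolute constant $C$ such that the following holds whenever $n,k\ge6$, $T\ge(nk)^C$ and $\Lambda^C\le\tau\le T/2$.*

1. *$\Lambda^{-C}(nk)^{1/3}T^{2/3}\le R^\star\le\Lambda^{C}D^{1/3}T^{2/3}$.*
2. *If $\tau\le(\gamma T)^{2/3}$, then $R^\star\ge\Lambda^{-C}D^{1/3}T^{2/3}$.*
3. *If $\tau\ge T^{2/3}/\gamma$, then $R^\star\le\Lambda^{C}(nk)^{1/3}T^{2/3}$.*

Theorem 1 follows by combining Theorems 2, 3 and 4 below.

## 3 Stochastic Optimization

This section gives two properties of planning. Subsection 3.1 identifies what a planner needs to know. Subsection 3.2 bounds the cost of starting to plan late.

### 3.1 Dynamic Programming

The *state* before a round is $s=(Z,d)$. Here $Z$ is the set of viable arms, and $d_a\ge0$ is the number of pulls that arm $a$ still needs in the current phase. We call $d_a$ the *demand* of $a$, and consider reachable states only. Pulling $a$ in round $t$ leads to a known state $s\oplus_t a$.

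For a price vector $\lambda\in(\mathbb R\cup\{-\infty\})^k$ with at least one finite entry, and for $x\in[0,1]^k$, let
$$\phi_\lambda(x)=\max_a\,(x_a+\lambda_a),\qquad G(\lambda)=\sum_uP_u\,\phi_\lambda(\mu_u).$$
By backward induction, the optimal remaining reward satisfies $V_{T+1}=0$ and
$$V_t(s)=G(\lambda),\qquad \lambda_a=\begin{cases}V_{t+1}(s\oplus_ta)&a\in Z,\\-\infty&a\notin Z.\end{cases} \tag{2}$$
Thus the values depend on $(P,\mu)$ only through $G$. Given an estimate $\hat G$, define $\hat V$ by the same recursion with $\hat G$ in place of $G$. Let $\Delta=\sup_\lambda|\hat G(\lambda)-G(\lambda)|$.

**Proposition 1.** *For all $t$ and $s$, $|\hat V_t(s)-V_t(s)|\le T\Delta$.*

*Proof.* The function $G$ is 1-Lipschitz in the maximum norm of the finite entries of $\lambda$. Hence $\|\hat V_t-V_t\|_\infty\le\Delta+\|\hat V_{t+1}-V_{t+1}\|_\infty$. ∎

### 3.2 Safe States

A state is *safe* if all arms are viable and the total demand is at most the number of rounds left in the phase.

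**Proposition 2.** *If $s$ is a safe state after $T_0<T$ rounds, then $V_{T_0+1}(s)\ge\mathrm{OPT}-2T_0$.*

The proof appears in Appendix A.1. The proposition lets us stop exploring in the middle of a phase, at a cost that does not involve $\tau$.

## 4 Learning

Subsection 4.1 presents the algorithm and bounds its regret. Subsection 4.2 proves the lower bounds.

### 4.1 Meta Algorithm

The algorithm has two positive integer parameters, $N$ and $B\le1/(k\gamma)$.

Exploration follows a fixed schedule. By (1), we can choose integers $b_a\ge\max\{\delta_a,\gamma\tau\}$ that sum to $\tau$. A *cycle* consists of $k$ blocks of $B$ consecutive rounds, one block for each arm. Each phase begins with $\gamma\tau$ cycles. In every block of arm $a$, we make one *reserved pull* of $a$ at a time of our choice. All other rounds of the phase are used, in any order, to give each arm $a$ its other $b_a-\gamma\tau$ pulls. Completing this schedule meets every threshold, so every state along it is safe.

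The estimator samples a few user types heavily and many types lightly. Let $J=\lceil\log_2n\rceil$ and
$$M_j=\lfloor2^{j-J}N\rfloor\quad(0\le j\le J),\qquad N_0=N,\qquad N_j=\min\{N,2^{J-j}\}\quad(1\le j\le J).$$

**Algorithm 1.**

1. Run $N$ cycles, timing the reserved pulls arbitrarily. Using the first $N$ arrivals, set
$$r_u=\max\big\{M_j:\ j=0\text{ or }u\in\{u_1,\dots,u_{N_j}\}\big\}.$$
2. Run $(J+2)N$ more cycles. A round in a block of arm $a$ is *open* if the reserved pull is unused when the round begins. In an open round with type $u$, if fewer than $r_u$ utilities have been recorded for $(u,a)$, make the reserved pull and record its utility. If this does not happen in a block, make the reserved pull in its last round and ignore the utility.
3. Let $c_{u,a}$ count the type-$u$ users in the first $NB$ open rounds of $a$. If $M_j\le r_u$, let $\hat\mu^j_{u,a}$ be the average of the first $\min\{M_j,c_{u,a}\}$ utilities recorded for $(u,a)$. An empty average is zero. Set
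$$\hat G(\lambda)=\frac1N\sum_{i\le N}\phi_\lambda(\hat\mu^0_{u_i})+\sum_{j=1}^J\frac1{N_j}\sum_{i\le N_j}\Big(\phi_\lambda(\hat\mu^j_{u_i})-\phi_\lambda(\hat\mu^{j-1}_{u_i})\Big),$$
and compute $\hat V$.
4. In each remaining round $t$, with state $s_t$, pull a viable arm that maximizes
$$\mathrm{UCB}_{u_t,a}+\hat V_{t+1}(s_t\oplus_ta).$$
If the pair $(u,a)$ has been played $c\ge1$ times in this step, with average utility $\bar\mu$, then $\mathrm{UCB}_{u,a}=\min\{1,\bar\mu+\sqrt{2\ln T/c}\}$. If $c=0$, then $\mathrm{UCB}_{u,a}=1$.

Step 3 is well defined. Indeed, $\sum_ur_u\le nM_0+\sum_{j\ge1}N_jM_j\le(J+1)N$. Each arm therefore has at least $N$ blocks in Step 2 without a recorded pull, and all rounds of those blocks are open.

Let $T_0$ be the deterministic duration of Steps 1 and 2. A phase holds $\gamma\tau$ cycles, and a cycle lasts $kB\le1/\gamma$ rounds. Hence
$$T_0\le\frac{(J+3)N}\gamma,\qquad\text{and}\qquad T_0=(J+3)NkB\ \text{ if }\ (J+3)N\le\gamma\tau. \tag{3}$$

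**Theorem 2.** *With $B=\lfloor1/(k\gamma)\rfloor$ and $N=\lceil\gamma D^{1/3}T^{2/3}\rceil$, Algorithm 1 has regret $O(\Lambda^2D^{1/3}T^{2/3})$ on every instance that satisfies (1), for every phase length.*

*Proof.* We use two propositions that hold for all admissible $N$ and $B$, provided that $T_0<T$ and $nk\le T$. Their proofs appear in Appendices A.2 and A.3.

**Proposition 3.** *$\mathbb E[\Delta]=O\big(\Lambda^2\sqrt{m/N+n/(NB)}\big)$.*

**Proposition 4.** *The regret is at most $2T_0+2T\,\mathbb E[\Delta]+O(\sqrt{nkT\ln T})$.*

Writing $x=T/(nk)\ge1$, we have
$$\sqrt{nkT\ln T}=(nk)^{1/3}T^{2/3}\,x^{-1/6}\sqrt{\ln(nk)+\ln x}.$$
The regret is therefore
$$O\Big(T_0+\Lambda^2T\sqrt{\tfrac mN+\tfrac n{NB}}+\sqrt\Lambda\,(nk)^{1/3}T^{2/3}\Big). \tag{4}$$
This bound holds trivially if $T_0\ge T$ or $nk>T$.

We may assume $T\ge D$, since otherwise the theorem is trivial. Then $\gamma D^{1/3}T^{2/3}\ge\gamma D\ge1$, so (3) gives $T_0=O(\Lambda D^{1/3}T^{2/3})$. Since $B\ge1/(2k\gamma)$,
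$$\frac mN+\frac n{NB}\le\frac{2\gamma D}N\le2\Big(\frac DT\Big)^{2/3}.$$
Substituting into (4) completes the proof. ∎

### 4.2 Lower Bound

**Theorem 3.** *There is an absolute constant $C$ such that, under the conditions of Theorem 1,*

1. *$R^\star\ge\Lambda^{-C}(nk)^{1/3}T^{2/3}$;*
2. *if $\tau\le(\gamma T)^{2/3}$, then $R^\star\ge\Lambda^{-C}(m/\gamma)^{1/3}T^{2/3}$.*

Both parts use one family of instances, which extends Example 1. In these instances, the sets of providers worth keeping correspond to the solutions of a linear system.

#### 4.2.1 The Instances

Fix $v$ variables over $\mathbb F_2$ and at most $v$ equations of the form $z_i+z_j+z_l=0$, each on three distinct variables. The *trivial system* has one variable and no equations. Fix an integer $\kappa$ with $1\le\kappa\le k/3$ and $2v+\kappa\le k$. Given $\nu,\Gamma\in(0,1]$ and $\epsilon>0$, let
$$\beta=\frac{\nu\Gamma}{1000},\quad p=\frac1{100v},\quad\eta=\beta p,\quad\rho=\frac\eta{4v},\quad\sigma=\min\{\eta\tau,\sqrt{\tau\ln T}\},\quad H=\epsilon\Gamma T.$$
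We require the following, where $C_1$ is a large absolute constant.

- **(C1)** $\tau\ge C_1v\beta^{-2}\ln(v/\beta)$.
- **(C2)** $\epsilon\le\rho/8$ and $H\ge\rho^{-3}\sqrt{T\ln T}$.
- **(C3)** $\tau\le H$, or the system is trivial.

**Arms.** There are $\kappa$ *newcomers* with threshold zero. Each variable $i$ has two *incumbents*, $(i,0)$ and $(i,1)$, with a common threshold $\delta_i$. The integers $\delta_i$ differ by at most one and sum to $\lfloor(\tau-\kappa\gamma\tau)/2\rfloor$. Since $(2v+\kappa)\gamma\le1$, we have $\delta_i\ge\gamma\tau$, so (1) holds. By (C1), $0.33\,\tau/v\le\delta_i\le0.51\,\tau/v$.

**Types.** Each type *likes* the arms listed below.

| Types | Probability | Liked arms |
|---|---|---|
| A *core type* for each variable $i$ | $(\delta_i+\sigma)/\tau-p$ | $(i,0)$ and $(i,1)$ |
| A *test group* of $n'$ types for each incumbent $a$ | $p/n'$ per type | $a$ and all newcomers |
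| A *clause type* for each equation and each of its four violating assignments $y$ | $\rho$ | $(i,1-y_i)$ for the three variables $i$ of the equation |
| One *background type* | the remainder | all newcomers |

The first three rows have total probability at most $0.53$. Unless stated otherwise, $n'=1$.

**Utilities.** Utilities are Bernoulli with means
$$\mu_{u,a}=\tfrac12\,\mathbf 1[u\text{ likes }a]+\epsilon\,\xi_{u,a}.$$
Here $\xi_{u,a}\in[0,1]$ is zero unless $u$ is a test type and $a$ is a newcomer. We call a pull of such a pair a *probe*. Only $\xi$ is hidden, and we draw it from a prior.

Let $x_u=\max_a\xi_{u,a}$, and let $\bar x_a$ be the average of $x_u$ over the test group of incumbent $a$. For a solution $z$ of the system, define
$$Z(z)=\{(i,z_i):i\le v\},\qquad w(z)=\frac1v\sum_{a\in Z(z)}\bar x_a,\qquad w^\star=\min_zw(z).$$
An incumbent needs its test group in order to meet its threshold. Thus $w(z)$ measures the bonus that is lost by keeping $Z(z)$.

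Call an incumbent $a$ *vital* if $w(z)\ge w^\star+\Gamma$ for every solution $z$ with $a\notin Z(z)$. An *observer* watches a learning algorithm until round $\lfloor H\rfloor$ or the first departure, whichever comes first, and then names an incumbent. A prior is *$\nu$-hard* if, for every algorithm and observer, the named incumbent is vital with probability at least $\nu$.

**Lemma 1.** *Suppose that $\tau\le T/2$, that (C1)–(C3) hold, and that the prior is $\nu$-hard. Then every algorithm has regret at least $\nu H/400$ on average over the prior.*

The proof appears in Appendix A.4.

#### 4.2.2 Proof of Theorem 3

We construct hard priors with the help of three lemmas, whose proofs appear in Appendices A.5–A.7. Below, "large" means larger than a suitable absolute constant. A *sample* of an entry $\xi_i$ is an independent Bernoulli variable with mean $1/2+\epsilon\xi_i$, where $\epsilon\le1/2$.

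**Lemma 2.** *Let $\xi\in\{0,1\}^M$ and $\theta\in(0,1)$. An adaptive procedure that draws at most $s$ samples can be simulated exactly by reading at most $Y+2\epsilon^2s/\theta^2$ entries of $\xi$. Here $Y\sim\mathrm{Bin}(M,\theta)$ depends only on the simulator's coins.*

**Lemma 3.** *For $\kappa\ge2$ and every large integer $d$, there are two distributions of $\xi\in[0,1]^\kappa$ with the following properties. Their values of $\mathbb E[\max_a\xi_a]$ differ by at least $d^{-3}$. Every adaptive test with at most $\kappa/(d^{10}\epsilon^2)$ samples has acceptance probabilities under them that differ by at most $2^{2-d}$.*

**Lemma 4.** *For every large even $q$, there is a system as in Subsection 4.2.1 with $q\le v=O(q\ln^2q)$ and the following properties. Distinct solutions differ in more than $q/10$ of the first $q$ variables. In a uniformly random solution, every variable is uniform, and any $\lfloor q/10\rfloor$ of the first $q$ variables are independent.*

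In all cases below,
$$1/\rho\le(nk)^{O(1)},\qquad\epsilon\le(nk)^{1/3}T^{-1/5},\qquad H\ge\Lambda^{-O(1)}T^{2/3}.$$
Thus (C2) follows from $T\ge(nk)^C$. Whenever we use the trivial system, $1/\beta\le\Lambda^{O(1)}$, so (C1) follows from $\tau\ge\Lambda^C$.

**A basic prior.** Take the trivial system and $\Gamma=1$. Set one uniformly random entry of $\xi$, among the $2\kappa$ possible ones, to one, and set the others to zero. The incumbent whose test type has no bonus is vital.

Suppose that the observer sees at most $s$ probes, where $\epsilon^2s\le\kappa/512$. Apply Lemma 2 with $\theta=1/8$, and compare the simulation with its run on $\xi=0$ using the same coins. That run reads at most $\kappa/2$ entries in expectation, so it reads the chosen entry with probability at most $1/4$. If it does not, the two runs agree. The run on $\xi=0$ names the vital incumbent with probability $1/2$. Hence the prior is $1/4$-hard.

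**Part 1.** Let $\kappa=\lfloor k/3\rfloor\ge2$. If $n$ is not large, use the basic prior with $\epsilon=(\kappa/T)^{1/3}/8$ and $s=H$. Lemma 1 gives regret $\Omega(k^{1/3}T^{2/3})$, as required.

If $n$ is large, take the trivial system and
$$n'=\Big\lfloor\frac{n-2}2\Big\rfloor,\qquad d=\lceil2\log_2n\rceil,\qquad\Gamma=\frac1{2d^3},\qquad\epsilon=\Big(\frac{n'\kappa}{d^{10}T}\Big)^{1/3}.$$
Choose an incumbent $a^\star$ uniformly. Draw the rows of $\xi$ for the test types independently, using the distributions of Lemma 3. The group of $a^\star$ uses the one with the smaller expected maximum, and the other group uses the other one. By Hoeffding's inequality, $a^\star$ is vital with probability $1-o(1)$ as $n\to\infty$.

Abort the observation if a test type arrives more than $H/n'$ times. The expected count of a type is at most $H/(100n')$, and $H/n'\ge n$ for large $C$. By a Chernoff bound, we abort with probability at most $n2^{-n}$. In the truncated observation, each row is sampled at most $H/n'\le\kappa/(d^{10}\epsilon^2)$ times.

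Now pass from one value of $a^\star$ to the other by changing the distribution of one row at a time. A test for that row can simulate all other rows and all arrivals itself. By Lemma 3, the probability of naming a given incumbent changes by at most $n2^{2-d}=o(1)$ in total. The observer therefore names $a^\star$ with probability at least $1/2-o(1)$, and the prior is $1/4$-hard. Lemma 1 gives regret $\Omega(H)\ge\Lambda^{-O(1)}(nk)^{1/3}T^{2/3}$.

**Part 2.** Let $\kappa=1$ and $\epsilon=c\,(q/(\gamma T))^{1/3}$, where $c=10^{-4}$ and $1\le q\le m$ is chosen below. The inequalities $1\le\gamma\tau\le\gamma(\gamma T)^{2/3}$ give $\gamma T\ge T^{3/5}$, which justifies the bound on $\epsilon$ stated above.

In a phase without a departure, the newcomer gets at most $\gamma\tau+1\le2\gamma\tau$ pulls. The observer sees at most $H/\tau$ such phases and at most one other phase. It therefore sees at most $s=2\gamma H+\tau$ probes, and
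$$\epsilon^2s\le2\gamma\epsilon^3T+\epsilon^2(\gamma T)^{2/3}\le3c^2q. \tag{5}$$
If $m$ is not large, use the basic prior with $q=1$. Lemma 1 gives regret $\Omega(\gamma^{-1/3}T^{2/3})$, as required.

If $m$ is large, take the system of Lemma 4 with
$$q=2\lceil m/\ln^8m\rceil,\qquad\Gamma=\frac q{20v}=\Omega(\ln^{-2}m),\qquad\nu=\frac1{200}.$$
The instance has at most $8v\le n$ types and $2v+1\le k$ arms. Condition (C1) holds because its right-hand side is $O(q\ln^7m)=o(m)$, while $\tau\ge1/\gamma\ge m$. Condition (C3) holds because $H=c\,\Gamma(q/\gamma)^{1/3}T^{2/3}\ge T^{2/3}\ge\tau$.

Draw a uniform solution $z$ and independent bits $e_1,\dots,e_q\sim\mathrm{Bernoulli}(1/100)$. Let $y_i=z_i+e_i$. For $i\le q$, give the test type of $(i,b)$ the entry $\xi=\mathbf 1[b\ne y_i]$. Set all other entries to zero. Then $v\,w(z')$ is the Hamming distance between $y$ and the first $q$ coordinates of $z'$. With probability $1-o(1)$, at most $q/40$ of the bits $e_i$ equal one. On that event, every solution $z'\ne z$ has $w(z')\ge w(z)+\Gamma$, so every arm of $Z(z)$ is vital.

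Apply Lemma 2 with $M=2q$ and $\theta=1/100$. By (5), the simulator reads at most $q/10$ coordinates of $y$, except with probability $o(1)$. Truncate it at that number. Condition on its coins and its transcript, which amounts to conditioning on $y_S$ for a fixed set $S$ with $|S|\le q/10$. Since $z_S$ is uniform, $e_S$ is independent of $y_S$.

Suppose that the simulator names $(i,b)$. View the variables as linear forms on the solution space. There are two cases.

- If $z_i$ is outside the span of $\{z_j:j\in S\}$, it is conditionally uniform.
- Otherwise, $z_i=\sum_{j\in S'}y_j+\sum_{j\in S'}e_j$ for a nonempty $S'\subseteq S$. The second sum takes each value with probability at least $1/100$.

In both cases, $(i,b)\in Z(z)$ with conditional probability at least $1/100$. The named arm is thus vital with probability at least $1/100-o(1)\ge\nu$. Lemma 1 gives regret $\Omega(H)\ge\Lambda^{-O(1)}(m/\gamma)^{1/3}T^{2/3}$. ∎

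The lower bounds hold even if the algorithm knows $P$. With $\kappa=1$ and $\epsilon=T^{-1/3}/8$, the basic prior uses three arms and four types, each of probability at least $0.01$. The bound $\Omega(T^{2/3})$ for two phases therefore holds with the constant parameters and arrival probabilities assumed in [1].

## 5 Extensions and Further Analysis

### 5.1 Longer Phase Length

If phases are long, all the reserved pulls we need fit into the beginning of the first phase. The dependence on $\gamma$ then disappears.

**Theorem 4.** *If (1) holds and $\tau\ge T^{2/3}/\gamma$, then Algorithm 1 with suitable parameters has regret $O(\Lambda^{5/2}(nk)^{1/3}T^{2/3})$.*

*Proof.* If $m/\gamma\le nk$, apply Theorem 2. Otherwise $n/m<1/(k\gamma)$, and we may choose
$$B=\Big\lfloor\frac nm\Big\rfloor,\qquad N=\Big\lfloor\frac m{J+3}\Big(\frac T{nk}\Big)^{2/3}\Big\rfloor.$$
If $N=0$, then $T\le\sqrt{J+3}\,(nk)^{1/3}T^{2/3}$, and any choice of parameters satisfies the claim.

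Assume $N\ge1$. Since $m\le\sqrt{nk}$, we have $(J+3)N\le T^{2/3}\le\gamma\tau$. By (3), $T_0=(J+3)NkB\le(nk)^{1/3}T^{2/3}$. Moreover,
$$\frac mN+\frac n{NB}\le\frac{3m}N=O\big(\Lambda\,(nk/T)^{2/3}\big).$$
The claim follows from (4). ∎

### 5.2 Runtime

Recursion (2) has at most $T2^k(\tau+1)^k$ states. For fixed $k$, Algorithm 1 therefore runs in time polynomial in $T$ and $n$. It is slower than the planners of [1] that optimize a single phase. Our improvements concern regret only.

## 6 Discussion

We determined the minimax regret under exposure constraints, up to $\operatorname{polylog}(nk)$, for short and for long phases. The exponent $2/3$ persists as long as there are two phases, because the choice of whom to subsidize must be made early. The phase length affects the coefficient instead.

Two questions remain open. The first concerns the window $(\gamma T)^{2/3}<\tau<T^{2/3}/\gamma$ when $\gamma\ll1/\max\{n,k\}$. There, Theorem 1 only places the coefficient between $(nk)^{1/3}$ and $D^{1/3}$. The second is the exact power of $\log(nk)$, which we did not try to optimize.

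## Appendix A: Proofs

### A.1 Proof of Proposition 2

Simulate an optimal policy on $T_0$ fictitious users, and then feed it the real users. Its expected reward from the real users is at least $\mathrm{OPT}-T_0$. Let $d$ and $d'$ be the real and simulated demands, and let $\Psi=\sum_a(d_a-d'_a)^+$. Initially, $\Psi\le\sum_a(\delta_a-d'_a)\le T_0$.

Suppose that the simulation pulls $a$ during the current phase. If $d_a=0$ and $\Psi>0$, we pull an arm $b$ with $d_b>d'_b$. Otherwise we pull $a$. A deviation decreases $\Psi$ by one, and no round increases it. Hence we deviate at most $T_0$ times.

We claim that $\Psi=0$ when the phase ends. Otherwise, $\Psi$ was positive throughout, so each of our pulls decreased $\sum_ad_a$. Safety then gives $d=0$ at the end, and so $\Psi=0$, a contradiction.

Every arm that survives in the simulation thus survives in the real run, and we copy the simulation in all later phases. Each deviation costs at most one. ∎

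### A.2 Proof of Proposition 3

For each arm $a$, draw in advance an i.i.d. stream of pairs, each consisting of a type and its utility for $a$. The $i$th open round of $a$ uses the $i$th pair. Whether a round is open is determined before its user arrives, so this does not change the law of the process. The streams are independent of $u_1,\dots,u_N$. They define $\hat\mu^j_u$ for all $u$ and $j$, in agreement with the algorithm whenever $M_j\le r_u$.

Adding a constant to $\lambda$ shifts $G$ and $\hat G$ equally. If $\max_a\lambda_a=0$, raising the entries below $-1$ to $-1$ does not change $\phi_\lambda$ on $[0,1]^k$. It therefore suffices to consider $\lambda\in[-1,0]^k$.

We use a standard consequence of Hoeffding's inequality and a union bound. For at most $2k$ empirical averages, each of at least $c\ge0$ i.i.d. samples in $[0,1]$,
$$\mathbb E\big[(\text{largest error})^2\big]=O\big(\Lambda/(1+c)\big). \tag{6}$$
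We apply it conditionally on the types in the streams.

**Bias.** Given the streams, the expectation of $\hat G(\lambda)$ telescopes to $\tilde G(\lambda)=\sum_uP_u\phi_\lambda(\hat\mu^J_u)$. For $P_u>0$, a Chernoff bound gives
$$\Pr\big[\min_ac_{u,a}<NBP_u/2\big]\le\min\{1,ke^{-NBP_u/8}\}=O\big(\Lambda/(NBP_u)\big).$$
Since $M_J=N$, Equation (6) yields $\mathbb E\|\hat\mu^J_u-\mu_u\|_\infty^2=O(\Lambda/N+\Lambda/(NBP_u))$. Using $\sum_u\sqrt{P_u}\le\sqrt n$, we get
$$\mathbb E\sup_\lambda|\tilde G(\lambda)-G(\lambda)|=O\Big(\sqrt{\Lambda/N}+\sqrt{\Lambda n/(NB)}\Big).$$

**Sampling error.** Let $f^0_\lambda(u)=\phi_\lambda(\hat\mu^0_u)$ and $A_0(u)=1$. For $j\ge1$, let
$$f^j_\lambda(u)=\phi_\lambda(\hat\mu^j_u)-\phi_\lambda(\hat\mu^{j-1}_u),\qquad A_j(u)=\|\hat\mu^j_u-\hat\mu^{j-1}_u\|_\infty.$$
Then $|f^j_\lambda|\le A_j$. A coordinate of $\hat\mu^j_u-\hat\mu^{j-1}_u$ is zero unless both averages use at least $M_{j-1}$ samples. Since $1/(1+M_{j-1})\le2N_j/N$, Equation (6) gives
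$$\mathbb E[A_j(u)^2]=O(\Lambda N_j/N). \tag{7}$$
This also holds for $j=0$. We bound the error of level $j$,
$$E_j=\sup_\lambda\Big|\frac1{N_j}\sum_{i\le N_j}f^j_\lambda(u_i)-\sum_uP_uf^j_\lambda(u)\Big|,$$
in two ways.

First, let $\hat P$ be the empirical distribution of $u_1,\dots,u_{N_j}$. Then $E_j\le\sum_u|\hat P_u-P_u|A_j(u)$. Independence, (7), and $\mathbb E|\hat P_u-P_u|\le\sqrt{P_u/N_j}$ give $\mathbb E[E_j]=O(\sqrt{\Lambda n/N})$.

Second, fix the streams. Cut $[-1,0]^k$ by the hyperplanes $\lambda_a+\hat\mu^l_{u,a}=\lambda_b+\hat\mu^l_{u,b}$, for all $u$, all $a\ne b$, and the levels $l$ appearing in $f^j$. There are at most $nk^2$ of them. On each cell, every $f^j_\lambda(u)$ is affine in $\lambda$, so the supremum is attained at a vertex. There are at most $(nk^2+2k)^k=e^{O(k\Lambda)}$ vertices, and they do not depend on $u_1,\dots,u_N$. Symmetrization and Massart's finite-class lemma give
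$$\mathbb E[E_j\mid\text{streams}]=O\bigg(\sqrt{\frac{k\Lambda\sum_uP_uA_j(u)^2}{N_j}}\bigg).$$
By Jensen's inequality and (7), $\mathbb E[E_j]=O(\Lambda\sqrt{k/N})$.

Thus $\mathbb E[E_j]=O(\Lambda\sqrt{m/N})$. Summing over the $J+1=O(\Lambda)$ levels and adding the bias proves the proposition. ∎

### A.3 Proof of Proposition 4

For $t>T_0$, let $\lambda^t_a=\hat V_{t+1}(s_t\oplus_ta)$ for viable $a$, and $\lambda^t_a=-\infty$ otherwise. Define
$$e_t=\phi_{\lambda^t}(\mu_{u_t})-\mu_{u_t,a_t}-\lambda^t_{a_t}.$$
If $a^\star$ attains the maximum in $\phi_{\lambda^t}(\mu_{u_t})$, the selection rule implies
$$e_t\le(\mu_{u_t,a^\star}-\mathrm{UCB}_{u_t,a^\star})+(\mathrm{UCB}_{u_t,a_t}-\mu_{u_t,a_t})\le2.$$
All confidence intervals are valid except with probability $2nkT^{-3}$. When they are valid, $e_t=O(\sqrt{\ln T/(1+c)})$, where $c$ counts the earlier plays of $(u_t,a_t)$ in Step 4. Summing and applying Cauchy–Schwarz gives $\mathbb E\sum_te_t=O(\sqrt{nkT\ln T})$.

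The vector $\lambda^t$ is determined before $u_t$ arrives, and $\hat V_t(s_t)=\hat G(\lambda^t)$. Hence
$$\mathbb E\big[\mu_{u_t,a_t}+\hat V_{t+1}(s_{t+1})+e_t\ \big|\ \text{past}\big]=G(\lambda^t)\ge\hat V_t(s_t)-\Delta.$$
By telescoping, the expected reward of Step 4 is at least
$$\mathbb E[\hat V_{T_0+1}(s_{T_0+1})]-T\,\mathbb E[\Delta]-O(\sqrt{nkT\ln T}).$$
Propositions 1 and 2 complete the proof. ∎

### A.4 Proof of Lemma 1

A *mismatch* is a round whose user does not like the pulled arm. Let $L$ count the mismatches, and let $F=\sum_t(x_{u_t}-\xi_{u_t,a_t})$ be the forgone bonus. Write $L_j$ and $F_j$ for their nonnegative parts in phase $j$. Then
$$\sum_t\mu_{u_t,a_t}=\frac T2+\epsilon\sum_tx_{u_t}-\frac L2-\epsilon F. \tag{8}$$
Only the last two terms depend on the policy. Let $h=T/\tau-1\ge1$ be the number of non-final phases. We note that (C2) gives
$$\beta H\ge400v^2\rho^{-2}\sqrt{T\ln T}\qquad\text{and}\qquad T\ge\rho^{-3}. \tag{9}$$

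Call a set $Z$ of incumbents *redundant* if it contains both arms of some variable. Call it *deficient* if some type likes neither a newcomer nor an arm of $Z$. The sets that are neither are exactly the sets $Z(z)$ for solutions $z$. A deficient set leaves a core or clause type unserved, and such a type has probability at least $\rho$.

**Step 1: Regular phases.** Consider the following $5v$ sums over a phase:

- for each incumbent $a$, the number $S_a$ of users who like $a$;
- for each incumbent $a$, the sum of $x_{u_t}$ over the users of its test group;
- for each variable, the number of users who like at least one of its arms.

Given $\xi$, each is a sum of i.i.d. variables in $[0,1]$, with total mean at most $\tau/v$. Call the phase *regular* if each sum is within $\eta\tau$ of its mean. By Bernstein's inequality and (C1), a phase is irregular with probability at most $10v\exp(-\eta^2\tau v/3)\le\rho^2$. A regular phase $j$ has two properties.

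(a) If both arms of variable $i$ meet their thresholds, they incur at least $\tau/(4v)$ mismatches. Indeed, they get at least $2\delta_i$ pulls, while at most $\delta_i+p\tau+3\eta\tau$ users like one of them.

(b) If all arms of $Z(z)$ meet their thresholds, then
$$F_j\ge\frac\tau{100}\big(w(z)-4\beta\big)-L_j.$$
To see this, let $a=(i,z_i)$ incur $l_a$ mismatches. At most $S_a-\delta_i+l_a\le3\eta\tau+l_a$ users who like $a$ are sent elsewhere. The users of its test group who are sent to $a$ therefore contribute at least $p\tau\bar x_a-4\eta\tau-l_a$ to $F_j$. Now sum over $a\in Z(z)$.

**Step 2: The benchmark.** A policy for one phase is *committed* to $Z$ if it pulls only arms of $Z$ and newcomers, and always meets the thresholds of $Z$. As in [1], any policy on these arms can be *repaired*. We follow it until its pull would leave more demand in $Z$ than remaining rounds, and from then on we pull only arms of $Z$ with positive demand. The repaired policy is committed. It agrees with the original whenever the original meets all thresholds of $Z$.

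Let $\ell$ be the least expected number of mismatches of a policy committed to $Z(z)$. This number does not depend on $\xi$. It does not depend on the solution $z$ either, because the map $(i,b)\mapsto(i,b+z_i)$ extends to a symmetry of the thresholds, probabilities and likes.

To bound $\ell$, send core type $i$ and the test group of $(i,z_i)$ to arm $(i,z_i)$. Send every other user to a liked arm among $Z(z)$ and the newcomers, and repair this policy. Mismatches occur only if one of $v$ binomial counts, with mean $\delta_i+\sigma$, falls below $\delta_i$. If $\sigma=\eta\tau$, Bernstein's inequality bounds the probability of this by $\rho^2$. If $\sigma=\sqrt{\tau\ln T}$, Hoeffding's inequality bounds it by $v/T^2$. Together with (9), this gives
$$\ell\le\rho^2\tau,\qquad\text{and}\qquad h\ell\le1\ \text{ if }\ \tau\ge\eta^{-2}\ln T. \tag{10}$$

A policy that knows $\xi$ can choose $z$ with $w(z)=w^\star$ and attain $\ell$ in each non-final phase, using the best newcomer whenever it pulls one. Outside the test groups of $Z(z)$, it forgoes bonus only at mismatches. In the final phase it can avoid both mismatches and forgone bonus.

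From now on, $L$ and $F$ refer to the learning algorithm, and expectations include the prior. Let $X=\mathbb E[L]-h\ell$. By (8), the average regret is at least
$$\frac X2+\epsilon\Big(\mathbb E[F]-\frac{h\tau}{100}\,\mathbb E[w^\star]-h\ell\Big). \tag{11}$$

**Step 3: Mismatches cannot be saved.** We claim that for every fixed set $I$ of non-final phases,
$$\sum_{j\in I}(\mathbb E[L_j]-\ell)\ge-\beta H. \tag{12}$$
If $\tau\ge\eta^{-2}\ln T$, this follows from (9) and (10).

Otherwise, observe that every committed policy has at least $\ell$ expected mismatches. For a redundant set, (a) gives at least $(1-\rho^2)\tau/(4v)\ge\ell$. For a deficient set, there are at least $\rho\tau\ge\ell$. Condition on $\xi$ and the past, and repair the algorithm's behavior in phase $j$ with respect to its viable incumbents. This shows that
$$\mathbb E[L_j]+\tau\Pr[\text{an arm departs at the end of phase }j]\ge\ell.$$
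At most $2v$ phases end with a departure, and $2v\tau\le\beta H$ by (9). This proves (12).

**Step 4: The cost of waiting.** Let $h_0=\max\{1,\lfloor H/\tau\rfloor\}$, so that $h_0\tau\le T/2$. We define an observer that names an incumbent $\hat a$. Let $W$ be the event that $\hat a$ is viable after phase $h_0$. We show that
$$\sum_{j\le h_0}(\mathbb E[L_j]-\ell)\ge\frac H8\Pr[W]-\beta H. \tag{13}$$

*Case $\tau\le H$.* The observer names the first incumbent to depart within $h_0$ phases, breaking ties arbitrarily. If none departs, it names any incumbent. On $W$, all incumbents meet their thresholds in the first $h_0$ phases. By (a), $\mathbb E[L_j]\ge\frac\tau4(\Pr[W]-\rho^2)$ for $j\le h_0$. Since $H/2\le h_0\tau\le H$ and $\ell\le\rho^2\tau$, Inequality (13) follows.

*Case $\tau>H$.* By (C3), the system is trivial. The observer names the incumbent that received fewer core users in the first $\lfloor H\rfloor$ rounds. Let $Y$ count the core users in these rounds, so that $\mathbb E[Y]\ge0.32\lfloor H\rfloor\ge H/4$. At least $Y/2$ users who like $\hat a$ were sent elsewhere. Hence $L_1\ge\delta_1-(S_{\hat a}-Y/2)$ on $W$, and so
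$$L_1\ge\frac H8\mathbf 1_W-\frac12\big|Y-\mathbb E[Y]\big|-\sum_a(S_a-\delta_1)^+,$$
where the sum is over the two incumbents. There are no clause types, so $\mathbb E[S_a]=\delta_1+\sigma$. The subtracted terms have total expectation at most $\sqrt H/2+2(\sigma+\sqrt\tau)\le5\sqrt{T\ln T}$. Also, $\tau>H\ge\eta^{-2}\ln T$, so $\ell\le1$ by (10). Inequality (13) now follows from (9).

Combining (12) and (13) gives
$$X\ge\frac H8\Pr[W]-2\beta H. \tag{14}$$

**Step 5: The cost of losing a vital arm.** Let $W'$ be the event that $\hat a$ is vital and $W$ fails. Since the prior is $\nu$-hard, $\Pr[W]+\Pr[W']\ge\nu$.

For $j\le h$, let $Z_j$ be the set of incumbents that are viable after phase $j$, and let
$$\omega_j=w^\star+\Gamma\,\mathbf 1[W'\text{ holds and }j\ge h_0]\le2.$$
If $Z_j=Z(z)$ for a solution $z$, then $w(z)\ge\omega_j$ by the definition of a vital arm. We claim that
$$F_j\ge\frac\tau{100}(\omega_j-4\beta)-vL_j-\tau\,\mathbf 1[j\text{ is irregular}]-\tau\,\mathbf 1[Z_j\text{ is deficient}].$$
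The right-hand side is negative if either indicator equals one. By (a), it is also negative if the phase is regular and $Z_j$ is redundant. The remaining case follows from (b).

We have $\rho\tau\Pr[Z_j\text{ is deficient}]\le\mathbb E[L_{j+1}]$. Also, $(h-h_0+1)\tau\ge T/2$ and $v\le1/\rho$. Summing over $j\le h$ therefore gives
$$\mathbb E[F]\ge\frac{h\tau}{100}\,\mathbb E[w^\star]+\frac{\Gamma T}{200}\Pr[W']-(0.04\beta+\rho^2)T-\frac2\rho\,\mathbb E[L].$$

Substitute this into (11), and use $\mathbb E[L]=X+h\ell$, $h\ell\le\rho^2T$ and $\rho\le\beta/400$. The average regret is at least
$$\Big(\frac12-\frac{2\epsilon}\rho\Big)X+\frac H{200}\Pr[W']-\epsilon\beta T.$$
By (C2), the coefficient of $X$ lies in $[1/4,1/2]$. Moreover, $\beta H\le\epsilon\beta T=\nu H/1000$. By (14), the average regret is at least
$$\frac H{32}\Pr[W]+\frac H{200}\Pr[W']-\frac{2\nu H}{1000}\ \ge\ \frac{\nu H}{400}.\qquad∎$$

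### A.5 Proof of Lemma 2

Let $s_0=\lfloor\theta^2/(2\epsilon^2)\rfloor$, and let $Q_b$ be the law of $s_0$ samples of an entry with value $b$. A single sample has KL divergence at most $4\epsilon^2$ from $\mathrm{Bernoulli}(1/2)$. By Pinsker's inequality, $Q_0$ and $Q_1$ are within total variation distance $\theta$. We can therefore write $Q_b=(1-\theta)Q+\theta Q'_b$, where the distribution $Q$ does not depend on $b$.

Treat each entry independently. With probability $\theta$, read it and draw its first $s_0$ samples from $Q'_{\xi_i}$. Otherwise, draw them from $Q$. If the procedure asks for more than $s_0$ samples of an entry, read the entry and generate the additional samples directly. This happens for at most $s/(s_0+1)\le2\epsilon^2s/\theta^2$ entries. ∎

### A.6 Proof of Lemma 3

Let $I=\mathrm{Bin}(2d,1/2)-d$ and $t=(I/d)^2$. Let $\pi_0$ and $\pi_1$ be the laws of $t$ given that $I$ is even and odd, respectively. We have $\sum_i(-1)^i\binom{2d}{d+i}i^l=0$ for $l<2d$, so $\pi_0$ and $\pi_1$ have equal moments of every order below $d$. Furthermore, $\pi_0(\{0\})=2\binom{2d}d4^{-d}\ge d^{-1/2}$, while $\pi_1$ is supported on $[d^{-2},1]$.

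Suppose that a polynomial $f$ satisfies $|f|\le e^6$ on the complex disc $|t|\le3$. By Cauchy's estimate, its $l$th coefficient has modulus at most $e^63^{-l}$. Hence
$$|\mathbb E_{\pi_0}f-\mathbb E_{\pi_1}f|\le2e^63^{-d}. \tag{15}$$
We obtain the two distributions by drawing $t$ from $\pi_0$ or $\pi_1$, and then generating $\xi$ from $t$. Let $s\le\kappa/(d^{10}\epsilon^2)$ be the test's integer sample budget.

*Case $\kappa<2d^4$.* Let $\xi=(t,d^{-2},0,\dots,0)$. On the supports of $\pi_0$ and $\pi_1$, we have $\max_a\xi_a=t+d^{-2}\mathbf 1[t=0]$. The expected maxima therefore differ by at least $d^{-5/2}$.

Draw $s$ samples of the first entry in advance. Given $t$, the acceptance probability is
$$f(t)=\sum_{y\in\{0,1\}^s}\alpha_y\,(\tfrac12+\epsilon t)^{|y|}(\tfrac12-\epsilon t)^{s-|y|}$$
for some $\alpha_y\in[0,1]$. For complex $|t|\le3$,
$$|f(t)|\le\big(|\tfrac12+\epsilon t|+|\tfrac12-\epsilon t|\big)^s\le(1+36\epsilon^2)^{s/2}\le e^6.$$
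Inequality (15) proves the claim for large $d$.

*Case $\kappa\ge2d^4$.* Let $\psi=d^3/\kappa$. Given $t$, let the entries of $\xi$ be i.i.d. $\mathrm{Bernoulli}(\psi t)$. Then $\Pr[\xi=0]$ is at least $d^{-1/2}$ under $\pi_0$ and at most $e^{-d}$ under $\pi_1$. This gives the required gap.

Apply Lemma 2 with $\theta=1/(12d^3)$. For large $d$, we have $2\epsilon^2s/\theta^2\le288\kappa/d^4\le1/(2\psi)$. Since $1/(2\psi)=6\,\mathbb E[Y]\ge d$, a Chernoff bound gives $\Pr[Y\ge1/(2\psi)]\le2^{-d}$. Truncating the simulator at $r=\lfloor1/\psi\rfloor$ reads thus changes each acceptance probability by at most $2^{-d}$.

Given $t$, the answers to distinct reads are i.i.d. The truncated simulator therefore accepts with probability
$$f(t)=\sum_{y\in\{0,1\}^r}\alpha_y\,(\psi t)^{|y|}(1-\psi t)^{r-|y|}$$
for some $\alpha_y\in[0,1]$. For $|t|\le3$, we have $|f(t)|\le(1+6\psi)^r\le e^6$. By (15), the acceptance probabilities of the original test differ by at most $2\cdot2^{-d}+2e^63^{-d}\le2^{2-d}$. ∎

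### A.7 Proof of Lemma 4

Let $r=q/2$, and let $A$ be a uniformly random $r\times r$ Toeplitz matrix over $\mathbb F_2$. For $x\ne0$, both $Ax$ and $A^\top x$ are uniform, because their entries are independent linear forms in the diagonals of $A$. Consider the code $\{(x,Ax)\}$ and its dual $\{(A^\top x,x)\}$. A fixed nonzero word belongs to each of them with probability at most $2^{-r}$. By the entropy bound, at most $2^{0.94r}$ words have weight at most $q/10$. As in the Gilbert–Varshamov argument, for large $q$ we can fix $A$ so that both codes have distance greater than $q/10$.

Cantor and Kaltofen [16] proved that, over any ring, two polynomials of degree $O(r)$ can be multiplied by a division-free straight-line program with $O(r\log r\log\log r)$ ring operations. The entries of $Ax$ are coefficients of such a product. Run the program over $\mathbb F_2[x_1,\dots,x_r]$, and replace each intermediate value by its homogeneous part of degree one. Each resulting linear form is an $\mathbb F_2$-combination of the forms of its two operands.

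Introduce a variable for each distinct nonzero form obtained, including $x_1,\dots,x_r$. Every other such form, at its first occurrence, is the sum of two distinct earlier ones. Add this relation as an equation. The system has $v=O(q\ln^2q)$ variables and at most $v$ equations. Its solutions correspond bijectively to the vectors $x\in\mathbb F_2^r$.

The $q$ coordinates of $(x,Ax)$ are distinct nonzero forms, because the dual distance exceeds two. List them first. The distance of the code gives the first property. Every variable is uniform because its form is nonzero. Finally, any $\lfloor q/10\rfloor$ of the first $q$ forms are linearly independent by the dual distance, so the corresponding variables are independent. ∎
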